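\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\textbf{A Short Proof of the Identifiability Test for\\ Regular Differential-Algebraic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Fitting a model to data is meaningful only if different parameters produce different outputs. For nonlinear differential-algebraic equations (DAEs), Montanari, Lamoline, Bereza, and Gon\c{c}alves proposed to certify this property locally by a rank condition at a single point. Their proof augments the model and applies the Constant Rank Theorem, whose hypothesis that condition does not supply. This work proves the test with one matrix multiplication and Taylor's formula. The proof covers regular DAEs of any index, meaning those whose solutions obey an ordinary differential equation that is smooth in the state and the parameters. More generally, it applies whenever a parameter change of size $\delta$ moves the initial state and its derivatives by $o(\sqrt{\delta})$. It needs no constant-rank assumption and also bounds the parameter error. Counterexamples show that the test is false when read with no regularity assumption, and that $o(\sqrt{\delta})$ cannot be relaxed to $O(\sqrt{\delta})$. The same Taylor identity recovers the constant-rank version of the test and proves the test for linear DAEs with a nonsingular matrix pencil.

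\section{Introduction}

Models of circuits, mechanisms, and chemical reactors often combine evolution laws with constraints, and therefore take the form of differential-algebraic equations (DAEs) \cite{KM}. Before the parameters of such a model are estimated, one wants to know whether the measured output distinguishes them from nearby values. This property is called local identifiability.

For ordinary differential equations (ODEs), identifiability can be checked by treating the parameters as constant states and applying an observability rank condition \cite{HK,TT}. Terrell gave an observability rank condition for nonlinear DAEs \cite{Terrell}. More recent observability tests, for index-1 systems, use sensitivities \cite{AES} or differential algebra \cite{KN}. Building on Terrell's condition, Montanari, Lamoline, Bereza, and Gon\c{c}alves stated an identifiability test that works directly on the model equations and their time derivatives \cite[Theorem~2]{MLBG}. Their argument is the only proof of this test known to us. It appends the equation $\dot\theta=0$ and its derivatives, analyzes the enlarged Jacobian through a lemma on 1-full matrices, and returns to the nonlinear equations through the Constant Rank Theorem. The last step needs information about ranks on a neighborhood, whereas the test examines one point.

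Two questions follow. Is the rank at one point enough? If so, how much of this machinery is needed?

This paper shows that one point is enough for regular DAEs of any index, and that none of the three steps is needed. The whole argument consists of Lemma~\ref{lem.regular}, which is an application of the chain rule (Section~\ref{sec.systems}), and the one-paragraph proof of Theorem~\ref{thm.main} (Section~\ref{sec.test}). The rank hypothesis and the conclusion are those of \cite{MLBG}. Regularity is not written in the statement there, but it is provided by the existence theorem on which that paper relies, when that theorem is applied to the augmented model (Remark~\ref{rem.source}). It cannot simply be omitted: \emph{if only existence and uniqueness of smooth solutions are assumed, the statement is false} (Section~\ref{ex.counter}). Two supplementary results, which the main proof does not use, treat the constant-rank setting (Section~\ref{sec.constantrank}) and linear DAEs with a nonsingular pencil (Section~\ref{sec.linear}).

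The tools are classical. Rank conditions for local identification have a long history in econometrics \cite{Rothenberg}. The closest earlier use of our method is by Chen, Chernozhukov, Lee, and Newey \cite[Sections~2.2 and~4.1]{CCLN}, who project out nuisance variables and restrict deviations so that a linear term dominates its remainder. What we add is the observation that, for a DAE, the nuisance variables are the derivatives of the state, and the dynamics impose the required restriction on them.

\medskip\noindent
\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\col(X)$ for the column space of $X$. Vectors listed in parentheses are stacked into a column. Smooth means $C^\infty$; see Remark~\ref{rem.smooth} for finite smoothness. The initial time is $0$.

\section{Solutions of Descriptor Systems}
\label{sec.systems}

Let $F$ and $h$ be smooth functions on open sets, defining the DAE, or descriptor system,
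\begin{equation}\label{eq.system}
0=F(x,\dot x;\theta),\qquad y=h(x;\theta),
\end{equation}
with state $x\in\R^n$, output $y\in\R^q$, and constant parameter $\theta\in\R^p$. Fix a set $\Theta\subseteq\R^p$ containing the nominal value $\theta_0$. For each $\theta\in\Theta$, let $x(t;\theta)$ be a smooth solution on some interval $[0,T_\theta]$, $T_\theta>0$, and let $y(t;\theta)$ be its output. Put $x_0=x(0;\theta_0)$.

\begin{defn}\label{def.ident}
System \eqref{eq.system}, with this family of solutions, is locally identifiable at $x_0$ with respect to $\theta_0$ if, for all $\theta\in\Theta\setminus\{\theta_0\}$ close enough to $\theta_0$, the outputs $y(t;\theta)$ and $y(t;\theta_0)$ differ at some time $t$.
\end{defn}

Definition~4 of \cite{MLBG} is the case in which every solution starts at $x_0$ and $\Theta$ is the set of parameters for which such a solution exists. We also let the initial state vary with $\theta$, because a change of parameters may move the constraints.

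\subsection{Derivative array}

Fix integers $\mu,\nu\ge0$, and set $\sigma=\max\{\mu+1,\nu\}$ and $z=(x,\dot x,\ldots,x^{(\sigma)})$. Let $\bar F_\mu(\theta,z)$ stack $F$ and its first $\mu$ total time derivatives. Let $\bar H_\nu(\theta,z)$ stack $h$ and its first $\nu$ total time derivatives. The initial derivatives of a solution and of its output are denoted by
\[
z(\theta)=\big(x(0;\theta),\ldots,x^{(\sigma)}(0;\theta)\big),\qquad
\bar y(\theta)=\big(y(0;\theta),\ldots,y^{(\nu)}(0;\theta)\big),
\]
and $z_0=z(\theta_0)$. Define
\[
G(\theta,z)=\big(\bar F_\mu(\theta,z),\ \bar H_\nu(\theta,z)-\bar y(\theta_0)\big).
\]
Differentiating \eqref{eq.system} along a solution gives
\begin{equation}\label{eq.along}
G(\theta,z(\theta))=\big(0,\ \bar y(\theta)-\bar y(\theta_0)\big),\qquad \theta\in\Theta .
\end{equation}
In particular, $G(\theta_0,z_0)=0$. The identifiability matrix of \cite{MLBG} is the Jacobian $\mathcal I=[\,G_\theta\ \ G_z\,]$, where the subscripts denote partial derivatives.

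\subsection{Regularity}

Besides \eqref{eq.along}, the main proof uses only the following property of the solutions.

\begin{assum}\label{as.reg}
$|z(\theta)-z_0|^2=o(|\theta-\theta_0|)$ as $\theta\to\theta_0$ in $\Theta$.
\end{assum}

We call system \eqref{eq.system} \emph{regular} if there is a smooth function $v$, defined near $(0,x_0,\theta_0)$, such that for each $\theta\in\Theta$ near $\theta_0$ the solution satisfies
\begin{equation}\label{eq.ode}
\dot x=v(t,x,\theta)\qquad\text{for small } t\ge0 .
\end{equation}
This is the usual situation of a DAE with a differential index, in which finitely many differentiations lead to an ODE. The index is arbitrary, and $v$ never has to be computed.

\begin{lem}\label{lem.regular}
Assumption~\ref{as.reg} holds if the system is regular and $x(0;\theta)=x_0+O(|\theta-\theta_0|)$. In particular, it holds for a regular system with a fixed initial state.
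\end{lem}

\begin{proof}
Put $v_0=x$ and $v_{j+1}=\partial_t v_j+(\partial_x v_j)v$. The chain rule gives $x^{(j)}(0;\theta)=v_j(0,x(0;\theta),\theta)$. Each $v_j$ is smooth, so $z(\theta)-z_0=O(|\theta-\theta_0|)$.
\end{proof}

\begin{rem}\label{rem.source}
The solutions in \cite{MLBG} are obtained from \cite[Theorem~4.13]{KM}. That theorem assumes a well-defined strangeness index. It constructs local solutions from a smooth reduced system $\dot\xi=a(t,\xi)$, $\eta=b(t,\xi)$, where $(\xi,\eta)$ is a partition of the state. The test in \cite{MLBG} is stated for the model augmented with $\dot\theta=0$, whose state is $(x,\theta)$. For that model, differentiating $\eta=b(t,\xi)$ once yields \eqref{eq.ode}. Hence the system is regular whenever this existence theorem applies to the augmented model. No proof below depends on this remark.
\end{rem}

\section{Identifiability of Descriptor Systems}
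\label{sec.test}

\begin{thm}\label{thm.main}
{\normalfont\textbf{(Identifiability of nonlinear DAEs)}}
Let Assumption~\ref{as.reg} hold, as it does for every regular system with a fixed initial state. If
\begin{equation}\label{eq.rank}
\rank\mathcal I(\theta_0,z_0)=p+\rank G_z(\theta_0,z_0),
\end{equation}
then system \eqref{eq.system} is locally identifiable at $x_0$ with respect to $\theta_0$. Moreover, there is a constant $K$ such that
\begin{equation}\label{eq.bound}
|\theta-\theta_0|\le K\,|\bar y(\theta)-\bar y(\theta_0)|
\qquad\text{for all $\theta\in\Theta$ near $\theta_0$.}
\end{equation}
\end{thm}

\begin{proof}
Condition \eqref{eq.rank} says that, at $(\theta_0,z_0)$, the $p$ columns of $G_\theta$ are linearly independent modulo $\col(G_z)$. Hence there is a matrix $L$ with $LG_\theta=I_p$ and $LG_z=0$ at that point. Taylor's formula for $LG$ reads
\begin{equation}\label{eq.taylor}
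L\,G(\theta,z)=\theta-\theta_0+O\big(|\theta-\theta_0|^2+|z-z_0|^2\big).
\end{equation}
Set $z=z(\theta)$. By Assumption~\ref{as.reg}, the remainder has norm at most $\frac12|\theta-\theta_0|$ for $\theta$ near $\theta_0$. By \eqref{eq.along}, the left side has norm at most $|L|\,|\bar y(\theta)-\bar y(\theta_0)|$. This proves \eqref{eq.bound} with $K=2|L|$. Equal outputs have equal derivatives at $t=0$, so \eqref{eq.bound} implies local identifiability.
\end{proof}

\begin{rem}\label{rem.smooth}
The proof needs only $F\in C^{\mu+2}$, $h\in C^{\nu+2}$, and solutions of class $C^\sigma$. Lemma~\ref{lem.regular} needs only $v\in C^\sigma$. In the setting of that lemma, it even suffices that $G$ be differentiable at $(\theta_0,z_0)$, since the remainder at $z=z(\theta)$ is then still $o(|\theta-\theta_0|)$.
\end{rem}

\subsection{Relation to the constant-rank argument}
\label{sec.constantrank}

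The argument in \cite{MLBG} passes through the claim that the equation $G=0$ determines $\theta$ on a whole neighborhood of $(\theta_0,z_0)$. Condition \eqref{eq.rank} does not imply this claim, even if $\mathcal I$ has constant rank (Section~\ref{ex.ode}). The Constant Rank Theorem does yield it if $\mathcal I$ has constant rank and \eqref{eq.rank} holds throughout a neighborhood. In that case $G_z$ has constant rank, and the claim also follows from identity \eqref{eq.taylor}.

\begin{prop}\label{prop.constantrank}
{\normalfont\textbf{(Identifiability under constant rank)}}
Suppose that \eqref{eq.rank} holds and that $G_z$ has constant rank near $(\theta_0,z_0)$. Then every zero of $G$ close enough to $(\theta_0,z_0)$ has $\theta=\theta_0$. Consequently, the system is locally identifiable provided that $z(\theta)\to z_0$ as $\theta\to\theta_0$.
\end{prop}

\noindent
\textit{Proof sketch.} A least-squares minimization replaces a zero $(\theta,z)$ by an approximate zero $(\theta,\zeta)$ with $\zeta-z_0=O(|\theta-\theta_0|)$, to which \eqref{eq.taylor} applies. The complete proof is in the Appendix. \hfill$\square$

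\subsection{Linear descriptor systems}
\label{sec.linear}

The test is specialized in \cite[Corollary~2]{MLBG} to the system
\begin{equation}\label{eq.linear}
E\dot x=A(\theta)x,\qquad y=Cx,
\end{equation}
where $E$ and $A(\theta)$ are $n\times n$ matrices and $A$ is smooth. The index of this system can change at $\theta_0$, so Assumption~\ref{as.reg} is not automatic. Nevertheless, the standard condition for uniqueness of solutions is enough.

\begin{cor}\label{cor.linear}
{\normalfont\textbf{(Identifiability of linear DAEs)}}
Suppose that the pencil $sE-A(\theta_0)$ is nonsingular, that is, its determinant is not the zero polynomial in $s$. Let $x(0;\theta)=x_0$ for all $\theta\in\Theta$. If \eqref{eq.rank} holds, then system \eqref{eq.linear} is locally identifiable at $x_0$ with respect to $\theta_0$.
\end{cor}

\noindent
\textit{Proof sketch.} Discard the modes whose eigenvalues escape to infinity as $\theta\to\theta_0$, and apply Theorem~\ref{thm.main} to what remains. The complete proof is in the Appendix. \hfill$\square$

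\section{Examples}

Section~\ref{ex.ode} presents a system that Theorem~\ref{thm.main} covers and the constant-rank argument does not. Section~\ref{ex.counter} shows that the test fails without regularity, and Section~\ref{ex.sharp} shows that the rate in Assumption~\ref{as.reg} is sharp. Throughout, $p=1$, $\theta_0=0$, and all solutions start at $x_0=0$ unless stated otherwise. Condition \eqref{eq.rank} then holds as soon as a combination of the rows of $\mathcal I(\theta_0,z_0)$ equals $[\,c\ \ 0\ \cdots\ 0\,]$ with $c\neq0$.

\subsection{An ODE system}
\label{ex.ode}

Consider
\[
\dot x_1=\theta+x_2^2,\qquad \dot x_2=0,\qquad y=x_1 .
\]
For $\mu=0$ and $\nu=1$, we have $G=(\theta+x_2^2-\dot x_1,\,-\dot x_2,\,x_1,\,\dot x_1)$, and $\mathcal I$ has rank $4$ everywhere. The row $L=[\,1\ 0\ 0\ 1\,]$ gives $LG=\theta+x_2^2$. Thus \eqref{eq.rank} holds, and Theorem~\ref{thm.main} applies; indeed, $y=\theta t$. On the other hand, for $\theta=-\varepsilon^2$ the constant solution $x=(0,\varepsilon)$ has zero output. Therefore, whatever $\mu$ and $\nu$ are, the equation $G=0$ does not determine $\theta$ on any neighborhood of $(\theta_0,z_0)$. A proof of the pointwise test has to use how $z(\theta)$ depends on $\theta$.

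\subsection{Failure without regularity}
\label{ex.counter}

Consider the polynomial semi-explicit system
\[
\dot x_1=1,\qquad 0=x_2^3-\theta x_1^3,\qquad y=x_1 .
\]
The constraint is equivalent to $x_2=\theta^{1/3}x_1$. For every $\theta$, each state satisfying it starts exactly one solution, and that solution is smooth. From the origin we obtain $x=(t,\theta^{1/3}t)$ and $y=t$, so $\theta$ is not locally identifiable.

Yet the system passes the test with $\mu=3$ and $\nu=0$. The third time derivative of $x_2^3$ is a cubic form in $x_2$ and its derivatives, so its gradient vanishes at $z_0$. The third time derivative of $x_1^3$ equals $6$ at $z_0$. Since $\theta_0=0$, the third derivative of the constraint contributes the row $[\,-6\ \ 0\ \cdots\ 0\,]$.

It is also not enough that the model have an index for each parameter value separately. Consider
\[
x_1=\theta(1-\dot x_1),\qquad x_2=\theta(\dot x_2-1),\qquad x_3=\theta(1-\dot x_1\dot x_2),\qquad y=x_3 .
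\]
For $\theta=0$, this is the index-1 system $x=0$. For $\theta\ne0$, it is equivalent to the semi-explicit index-1 system
\[
\dot x_1=1-x_1/\theta,\qquad \dot x_2=1+x_2/\theta,\qquad x_3=x_1-x_2+x_1x_2/\theta,
\]
whose solution from the origin has $\dot x_1=e^{-t/\theta}$ and $\dot x_2=e^{t/\theta}$. Thus $y=0$ for every $\theta$. However, for $\mu=\nu=0$, the components $\theta(1-\dot x_1\dot x_2)-x_3$ and $x_3$ of $G$ sum to a function with gradient $[\,1\ \ 0\ \cdots\ 0\,]$ at $(\theta_0,z_0)=(0,0)$. Condition \eqref{eq.rank} holds again.

\subsection{Sharpness of the rate}
\label{ex.sharp}

Let $\varphi$ be a smooth function that vanishes on $[0,\infty)$ and is positive on $(-\infty,0)$. Consider
\[
\dot x_1=1,\qquad 0=x_2^2-x_3^2-\theta x_1^2,\qquad 0=x_2^2x_3^2+\varphi(x_1x_2+x_1x_3),\qquad y=x_1 .
\]
The second constraint says that $x_2x_3=0$ and $x_1(x_2+x_3)\ge0$. With $\theta_\pm=\max\{\pm\theta,0\}$, the two constraints are therefore equivalent to $x_2=\sqrt{\theta_+}\,x_1$ and $x_3=\sqrt{\theta_-}\,x_1$. The unique solution from the origin is $x=(t,\sqrt{\theta_+}\,t,\sqrt{\theta_-}\,t)$, so $y=t$ for all $\theta$, and
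\[
|z(\theta)-z_0|^2=|\theta| .
\]
For $\mu=2$ and $\nu=0$, the second derivative of the first constraint contributes the row $[\,-2\ \ 0\ \cdots\ 0\,]$, so \eqref{eq.rank} holds. Hence Theorem~\ref{thm.main} becomes false if $o$ is replaced by $O$ in Assumption~\ref{as.reg}.

\section{Conclusion}

The rank condition of \cite{MLBG} provides a fixed linear combination of the differentiated equations that equals $\theta-\theta_0$ up to second-order terms. Along the solutions of a regular DAE with a fixed initial state, those terms are negligible, and the test follows. In practice, it is therefore legitimate to evaluate the rank at one point, provided that the model is regular jointly in the state and the parameters. The test can give a false positive at a degenerate constraint, or at a parameter value where a nonlinear model loses differential variables. We have not addressed whether the rank condition is necessary, nor how large $\mu$ and $\nu$ must be.

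\section*{Appendix: Proofs}

\noindent
\textbf{PROOF OF PROPOSITION~\ref{prop.constantrank}.}
Translate the arguments of $G$ so that $(\theta_0,z_0)=(0,0)$, and let $r$ be the constant rank of $G_z$. There are $c,\rho>0$ such that
\begin{equation}\label{eq.singular}
|G_z(\theta,z)w|\ge c|w|\qquad\text{whenever } |\theta|,|z|\le\rho \text{ and } w\in\col\big(G_z(\theta,z)^\transp\big).
\end{equation}
For $r\ge1$, this holds because the $r$th singular value of $G_z$ is continuous and is positive at the origin. For $r=0$, only $w=0$ occurs.

Suppose that $G(\theta_k,z_k)=0$, where $(\theta_k,z_k)\to0$ and $\theta_k\ne0$. For large $k$, let $\zeta_k$ minimize $|G(\theta_k,\zeta)|^2+|\theta_k|^2|\zeta|^2$ over the ball $|\zeta|\le\rho$. Comparison with $\zeta=z_k$ gives
\begin{equation}\label{eq.compare}
|\zeta_k|\le|z_k|\to0,\qquad |G(\theta_k,\zeta_k)|\le|\theta_k|\,|z_k|=o(|\theta_k|).
\end{equation}
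The minimizer is thus interior, and the gradient vanishes there:
\[
|\theta_k|^2\zeta_k=-G_z(\theta_k,\zeta_k)^\transp G(\theta_k,\zeta_k).
\]
We may therefore take $w=\zeta_k$ in \eqref{eq.singular}. Using Taylor's formula in $z$, then \eqref{eq.compare} and $G(\theta_k,0)=O(|\theta_k|)$, we obtain
\[
c|\zeta_k|\le|G_z(\theta_k,\zeta_k)\zeta_k|
\le|G(\theta_k,\zeta_k)-G(\theta_k,0)|+O(|\zeta_k|^2)
=O(|\theta_k|)+O(|\zeta_k|^2).
\]
Since $\zeta_k\to0$, it follows that $\zeta_k=O(|\theta_k|)$. Identity \eqref{eq.taylor}, which relies only on \eqref{eq.rank}, now gives
\[
\theta_k=LG(\theta_k,\zeta_k)+O(|\theta_k|^2)=o(|\theta_k|),
\]
a contradiction. This proves the first assertion. The second follows because, by \eqref{eq.along}, equal outputs make $(\theta,z(\theta))$ a zero of $G$. \hfill$\square$

\bigskip\noindent
\textbf{PROOF OF COROLLARY~\ref{cor.linear}.}
Let $d_\theta(s)=\det(sE-A(\theta))$, and choose a positively oriented circle $\Gamma$, centered at $0$, with all roots of $d_{\theta_0}$ in its interior. For $\theta$ near $\theta_0$, the polynomial $d_\theta$ does not vanish on $\Gamma$. Define
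\[
X(s;\theta)=(sE-A(\theta))^{-1}Ex_0,\qquad
\tilde x(t;\theta)=\frac1{2\pi i}\oint_\Gamma e^{st}X(s;\theta)\,\mathrm ds .
\]
The function $\tilde x$ is real, by conjugate symmetry, and smooth in $(t,\theta)$. It solves \eqref{eq.linear}, because
\[
E\dot{\tilde x}-A(\theta)\tilde x=\frac1{2\pi i}\oint_\Gamma e^{st}Ex_0\,\mathrm ds=0 .
\]
Hence $\tilde x$ is a family of solutions that satisfies Assumption~\ref{as.reg}.

Now consider the original solution $x(\cdot\,;\theta)$ for $\theta\in\Theta$ near $\theta_0$. Applying the adjugate of the operator matrix $E\frac{\mathrm d}{\mathrm dt}-A(\theta)$ to the state equation gives $d_\theta(\frac{\mathrm d}{\mathrm dt})x=0$. Each component of $x$ is therefore a finite linear combination of functions $t^je^{\lambda t}$. So $x$ extends analytically to a solution on $[0,\infty)$, and by \eqref{eq.linear} its Laplace transform is $X(s;\theta)$. All poles of $X(s;\theta_0)$ lie inside $\Gamma$, so inversion by residues gives $\tilde x(\cdot\,;\theta_0)=x(\cdot\,;\theta_0)$. The two families thus share the point $z_0$ and condition \eqref{eq.rank}.

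Suppose that $y(\cdot\,;\theta)=y(\cdot\,;\theta_0)$ on their common interval. By analyticity they agree on $[0,\infty)$, so $CX(s;\theta)=CX(s;\theta_0)$ as rational functions of $s$. Consequently $C\tilde x(\cdot\,;\theta)=C\tilde x(\cdot\,;\theta_0)$. For $\theta$ close enough to $\theta_0$, Theorem~\ref{thm.main} applied to the family $\tilde x$ gives $\theta=\theta_0$. \hfill$\square$

\section*{Acknowledgement}

The two devices in the Appendix are borrowed. The penalized minimization follows McShane's proof of the multiplier rule \cite{McShane}, and the role of constant rank parallels Janin's constraint qualification \cite{Janin}. The contour integral is the Riesz projection of spectral perturbation theory \cite{Kato}.

\end{document}
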